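# A short proof of the quantum and classical multiplicative weights bounds for SOCP

Claude

*Autonomous unpublished manuscript*

## Abstract

Franco Garrido, Dalzell and McArdle showed that a second-order cone program (SOCP) with $m$ constraints, $n$ variables and $r$ cones can be solved with $\tilde O(\sqrt r\gamma^5+\sqrt m\gamma^4)$ quantum queries, or with $\tilde O(n\gamma^4+m\gamma^6)$ classical samples and queries, where $\gamma$ is the scale-invariant inverse precision. We give a short proof of this theorem, with the same access model and the same form of output. Convergence follows from the concavity of one scalar function. The quantum algorithm needs only ordinary amplitude estimation and amplitude amplification, because it samples cones from rough weights and corrects for the roughness classically. The proof also improves the classical bound to $\tilde O(n\gamma^2+m\gamma^4)$. A variant costs $\tilde O(r\gamma^8+m\gamma^6)$, which answers a question of those authors.

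## 1 Introduction

**Motivation.** The multiplicative weights (MW) algorithm of [FDM25] shows that a quantum computer can solve SOCPs almost as cheaply as linear programs. Its analysis is adapted from semidefinite programming and inherits much of that machinery. Convergence rests on a Golden–Thompson inequality for Jordan algebras. The implementation uses block-encodings of arrowhead matrices, ground energy estimation, and robust fixed-point amplification. It also applies the quantum singular value transformation (QSVT) to polynomial approximations of three different functions. We show that none of these tools is needed.

**Our results.** We reprove the quantum bound $\tilde O(\sqrt r\gamma^5+\sqrt m\gamma^4)$, including its gate count (Corollary 1), and a stronger form of the classical bound (Corollary 2). Beyond elementary probability, the only results we quote are Hoeffding's bounds and two theorems of Brassard, Høyer, Mosca and Tapp [BHMT02].

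**Commentary on the simplification.** The proof rests on three observations.

1. The weight of a cone has the form $e^{-\mu}\cosh\|\vec u\|$, and $\log\cosh\sqrt s$ is concave in $s$. A tangent line therefore reduces convergence to the usual scalar MW calculation.
2. It is enough to sample cones in proportion to random estimates that are correct within a factor of two. If each sample is kept together with its estimate, dividing by that estimate removes the bias up to a common factor. We never prepare a Gibbs state or sample from the Gibbs distribution.
3. Once the cones are sampled, all nonlinear functions can be evaluated classically. The violation of a constraint is then a known linear combination of input entries and inner products of rows, which amplitude estimation handles directly.

**Comparison to earlier work.** The outer loop, the reduction to feasibility, and the reuse of one sample of cones for all constraints are taken from [FDM25]. We know of no other proof of its bounds. MW over general symmetric cones is studied in [CLPV23, ZVTL24]. Our tangent-line inequality is the variational bound of Jaakkola and Jordan [JJ00], and Pinelis [Pin94] used $\cosh\|\cdot\|$ as a potential for vector martingales.

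Amplified rejection sampling drives the game solver of [vAG19], and overestimates serve as proposal distributions in [BGJST23, GJLW23]. Those samplers reach the Gibbs distribution by QSVT. Keeping importance weights instead is a standard Monte Carlo device, used for classical semidefinite programming in [BDGV26]. Amplitude estimation of the norm of an implicit iterate appears in [LCW19]. Our classical inner product estimator is that of [CHW12, Tan19]. The contribution here is to combine these ideas into an elementary proof with no loss in the exponents.

**Structure.** Section 2 fixes the problem and the access model. Section 3 gives the MW algorithm and proves convergence. Sections 4 and 5 implement its one subroutine, quantumly and classically. Appendix A records the quantum primitives.

## 2 Background

### 2.1 Second-order cones

Write a vector as $\mathbf w=(w_0;\vec w)$, with scalar part $w_0$ and vector part $\vec w$. The second-order cone consists of the vectors with $\|\vec w\|\le w_0$. By Cauchy–Schwarz, for every $\mathbf w$ and every $\mathbf x$ in the cone,
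$$\mathbf w^\top\mathbf x\ \ge\ (w_0-\|\vec w\|)\,x_0. \tag{2.1}$$
From the Jordan algebra of the cone we need only two formulas, which may be taken as definitions:
$$\operatorname{Tr}\mathbf w=2w_0,\qquad e^{\mathbf w}=e^{w_0}\Big(\cosh\|\vec w\|\,;\ \frac{\sinh\|\vec w\|}{\|\vec w\|}\,\vec w\Big).$$
Here $\sinh(0)/0=1$. The vector $e^{\mathbf w}$ always lies in the cone.

Let $\mathcal L\subset\mathbb R^n$ be a product of $r$ such cones. A vector $\mathbf x\in\mathbb R^n$ has blocks $\mathbf x^{(k)}$ for $k\in[r]=\{0,\dots,r-1\}$. Exponentials are taken blockwise, and traces are summed over blocks.

Logarithms are natural. The notation $\tilde O$ hides polylogarithmic factors in $r$, $m$, the inverse precision and the inverse failure probability. We use two bounds of Hoeffding [Hoe63] for a random variable $X\in[-L,L]$:

- $\mathbb E\,e^{tX}\le e^{t\,\mathbb EX+t^2L^2/2}$ for all real $t$.
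- The average of $N$ independent copies of $X$ is within $d$ of $\mathbb EX$, except with probability at most $2e^{-Nd^2/(2L^2)}$.

### 2.2 Second-order cone programs

An SOCP and its dual are
$$\max\{\mathbf c^\top\mathbf x: A\mathbf x\le\mathbf b,\ \mathbf x\in\mathcal L\},\qquad \min\{\mathbf b^\top\mathbf z: A^\top\mathbf z-\mathbf c\in\mathcal L,\ \mathbf z\ge\mathbf 0\},$$
where $A\in\mathbb R^{m\times n}$. Let $\mathbf a_{jk}=(\alpha_{jk};\vec a_{jk})$ be block $k$ of row $j$ of $A$. As in [FDM25], we assume the following.

- *Normalisation.* We have $|\alpha_{jk}|+\|\vec a_{jk}\|\le1$, and likewise for each block of $\mathbf c$.
- *Strong duality.* Both programs have the same optimal value $g^*$.
- *Trace bounds.* For known $R$ and $\tilde R$, there are optimal solutions with $\operatorname{Tr}\mathbf x^*\le R$ and $\|\mathbf z^*\|_1\le\tilde R$. Also $|b_j|\le R$ for all $j$.

For a target error $\epsilon$, put $\gamma=R\tilde R/\epsilon$. We follow the usual convention that $\tilde R\ge1$ and $\gamma\ge1$.[^1]

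[^1]: The convention $\tilde R\ge1$ is not stated in [FDM25], but the quantum bound requires it. Consider maximizing $cx$ over $0\le x\le1$, where $c\in\{0,\tilde R\}$, $R=2$ and $\epsilon=\tilde R/2$. Then $\gamma=4$. Yet the two possible input oracles can be $O(\tilde R)$ apart in operator norm, so $\Omega(1/\tilde R)$ queries are needed.

**Definition 1 (Solving to error $\epsilon$).** The task is to output a number $g$ with $g^*\in[g,g+\epsilon]$, and a nonnegative vector $(\mathbf y;y_m)\in\mathbb R^{m+1}$, such that
$$\mathbf x=\frac{R\,e^{-A^\top\mathbf y+y_m\mathbf c}}{1+\operatorname{Tr}e^{-A^\top\mathbf y+y_m\mathbf c}} \tag{2.2}$$
satisfies $\mathbf c^\top\mathbf x\ge g-\epsilon/(4\tilde R)$ and $A\mathbf x\le\mathbf b+(\epsilon/(4\tilde R))\mathbf 1$.

**Definition 2 ($\theta$-feasibility).** Let $A$ be normalised, let $|b_j|\le1$ for all $j$, and let $0<\theta\le1$. Put
$$\mathcal S_\theta=\{\mathbf x\in\mathcal L:\operatorname{Tr}\mathbf x=1,\ A\mathbf x\le\mathbf b+\theta\mathbf 1\},\qquad \mathbf x(\mathbf y)=\frac{e^{-A^\top\mathbf y}}{\operatorname{Tr}e^{-A^\top\mathbf y}}.$$
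The task is to output $\mathbf y\ge\mathbf 0$ with $\mathbf x(\mathbf y)\in\mathcal S_\theta$. If $\mathcal S_0=\varnothing$, the answer "infeasible" is also allowed.

**Lemma 1 (Reduction to feasibility).** *An SOCP can be solved to error $\epsilon$ by solving $O(\log 2\gamma)$ feasibility problems, each with $\theta=1/(4\gamma)$, $2r+1$ cones and $m+1$ constraints.*

*Proof.* For a guess $t\in[-R,R]$, take the constraints $A\hat{\mathbf x}\le\mathbf b/R$ and $-\mathbf c^\top\hat{\mathbf x}\le-t/R$. List each cone twice with the same data, and add a one-dimensional slack cone with zero data. The duplication serves only to make the constant in (2.2) equal to $1$ rather than $2$.

If $t\le g^*$, then $\mathcal S_0\neq\varnothing$: put $\mathbf x^*/R$ on the first copies and the remaining trace on the slack cone. So the answer "infeasible" implies $g^*<t$.

Suppose instead that a vector is returned. Add the two copies of each block of the corresponding point and multiply by $R$. This gives the point $\mathbf x$ of (2.2), with $A\mathbf x\le\mathbf b+R\theta\mathbf 1$ and $\mathbf c^\top\mathbf x\ge t-R\theta$, where $R\theta=\epsilon/(4\tilde R)$. By (2.1) we have $(A^\top\mathbf z^*-\mathbf c)^\top\mathbf x\ge0$, so
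$$t-R\theta\le\mathbf c^\top\mathbf x\le\mathbf z^{*\top}A\mathbf x\le g^*+\tilde RR\theta.$$
Hence $g^*\ge t-\epsilon/2$.

Inequality (2.1) also gives $|g^*|\le R$. Bisect $[-R,R]$, maintaining an interval $[t_-,t_+]$ such that the guess $t_-$ returned a vector and $g^*\le t_+$. When $t_+-t_-\le\epsilon/2$, output that vector and $g=t_--\epsilon/2$. ∎

### 2.3 Access model

We use the access models of [FDM25], which are stated for feasibility instances. In Lemma 1, $-\mathbf c$ counts as one more row and the right-hand sides are supplied divided by $R$.

**Quantum access.** Write $|\mathbf w\rangle=\sum_iw_i|i\rangle$, without normalising. We may call the following unitaries, their inverses and their controlled versions.

- $O_R$, controlled on $|j,k\rangle$, maps $|\bar0\rangle|0\rangle$ to $|\mathbf a_{jk}\rangle|0\rangle+|\text{garbage}\rangle|1\rangle$.
- $O_{\mathbf b}$, controlled on $|j\rangle$, maps $|0\rangle$ to $b_j|0\rangle+\sqrt{1-b_j^2}\,|1\rangle$.
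- For a sparse vector $\sigma\ge0$ that the algorithm has stored classically, a state preparation oracle maps $|\bar0\rangle$ to $\sum_l\sqrt{\sigma_l/\|\sigma\|_1}\,|l\rangle$.

Calls of all three kinds count as queries. In [FDM25] the third kind appears as $O_{\mathbf y}$ for weights on rows, and as $O_{\mathcal T}$ for weights on cones given by a list with repetitions. The remark after Lemma 3 shows that these two forms suffice.

**Classical access.** We may query any entry of $A$ or $\mathbf b$ and any norm $\|\mathbf a_{jk}\|$. We may also sample a coordinate of $\mathbf a_{jk}$ with probability proportional to its square.

## 3 Multiplicative weights approach to SOCP

Fix a feasibility instance, and set
$$\eta=\theta/4,\qquad \beta=\log(2r)/\eta,\qquad T=\lfloor\beta/\eta\rfloor+1=\tilde O(\theta^{-2}).$$

### 3.1 Violated constraint oracle

Given $\mathbf y\ge\mathbf 0$, let $(\mu_k;\vec u_k)=\sum_jy_j\mathbf a_{jk}$ be block $k$ of $A^\top\mathbf y$, and let $\rho_k=\|\vec u_k\|$. Block $k$ of $e^{-A^\top\mathbf y}$ is then $(C_k;-S_k\vec u_k)$, where
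$$C_k=e^{-\mu_k}\cosh\rho_k,\qquad S_k=e^{-\mu_k}\frac{\sinh\rho_k}{\rho_k}=e^{-\mu_k}\int_0^1\cosh(t\rho_k)\,dt.$$
These formulas and $|\sinh|\le\cosh$ give
$$S_k\le C_k,\qquad \rho_kS_k\le C_k,\qquad \log C_k\text{ and }\log S_k\text{ are 1-Lipschitz in each of }\mu_k,\rho_k. \tag{3.1}$$
Put $Z=\operatorname{Tr}e^{-A^\top\mathbf y}=2\sum_kC_k$. The point $\mathbf x(\mathbf y)$ violates constraint $j$ by the amount
$$v_j=(A\mathbf x(\mathbf y)-\mathbf b)_j=\frac1Z\sum_kf_{jk},\qquad f_{jk}=C_k(\alpha_{jk}-2b_j)-S_k\langle\vec a_{jk},\vec u_k\rangle. \tag{3.2}$$
By (3.1) and the normalisation, the two terms of $f_{jk}$ obey
$$C_k|\alpha_{jk}-2b_j|+S_k|\langle\vec a_{jk},\vec u_k\rangle|\le3C_k. \tag{3.3}$$

**Definition 3 (Violated constraint oracle).** The input is $\mathbf y\ge\mathbf 0$ with $\|\mathbf y\|_1\le\beta$. The oracle returns either an index $j$ with $v_j\ge\eta$, or "satisfied". The latter is allowed only if $v_j\le\theta$ for all $j$.

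It suffices to know the violations up to an unknown factor $\kappa\in[1,2]$. Indeed, if $|\tilde v_j-\kappa v_j|\le\eta$, then
$$v_j>\theta\ \Longrightarrow\ \tilde v_j\ge3\eta\ \Longrightarrow\ v_j\ge\eta. \tag{3.4}$$

### 3.2 Main algorithm

> **Algorithm 1.** Start with $\mathbf y=\mathbf 0$ and repeat the following $T$ times. Call the violated constraint oracle. If it answers "satisfied", stop and output $\mathbf y$. If it returns $j$, add $\eta$ to $y_j$. After $T$ updates, output "infeasible".

At every call, $\|\mathbf y\|_1\le(T-1)\eta\le\beta$, as the oracle requires.

### 3.3 Convergence of the main algorithm

**Theorem 1.** *If all oracle answers are correct, Algorithm 1 solves the $\theta$-feasibility problem.*

*Proof.* A returned vector is correct by Definition 3. It remains to show that $T$ updates are impossible when some $\mathbf x\in\mathcal S_0$ exists. We use the potential
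$$\Phi(\mathbf y)=\log Z+2\mathbf b^\top\mathbf y,\qquad \Phi(\mathbf 0)=\log 2r.$$

*The potential is nonnegative.* Let $\lambda=\min_k(\mu_k-\rho_k)$. Then $Z\ge e^{-\lambda}$. By (2.1) and $\operatorname{Tr}\mathbf x=1$, we have $\mathbf b^\top\mathbf y\ge(A^\top\mathbf y)^\top\mathbf x\ge\lambda/2$. So $\Phi\ge0$.

*Each update lowers it by at least $\eta^2$.* Let primes denote values after $\eta$ is added to $y_j$. The function $s\mapsto\log\cosh\sqrt s$ is concave, since its derivative $\tanh(\sqrt s)/(2\sqrt s)$ is decreasing. At $s=\rho_k^2$ this derivative equals $S_k/(2C_k)\le\frac12$. The tangent line there gives
$$\log\cosh\|\vec u_k+\eta\vec a_{jk}\|\le\log\cosh\rho_k+\eta\frac{S_k}{C_k}\langle\vec a_{jk},\vec u_k\rangle+\frac{\eta^2}2.$$
Therefore $C_k'\le C_k\,e^{-\eta\ell_k+\eta^2/2}$, where $\ell_k=\alpha_{jk}-(S_k/C_k)\langle\vec a_{jk},\vec u_k\rangle$. By (3.1), $|\ell_k|\le1$.

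Draw $k$ with probability $2C_k/Z$. Then $\mathbb E\,\ell_k=2(v_j+b_j)$ by (3.2), and Hoeffding's first bound gives
$$Z'/Z\le e^{\eta^2/2}\,\mathbb E\,e^{-\eta\ell_k}\le e^{-2\eta(v_j+b_j)+\eta^2}.$$
Thus $\Phi'-\Phi\le-2\eta v_j+\eta^2\le-\eta^2$. Since $T\eta^2>\log2r$, there cannot be $T$ updates. ∎

## 4 Quantum implementation of the violated constraint oracle

We state the conclusions first and then prove the two lemmas they use.

**Theorem 2.** *The violated constraint oracle can be implemented, with failure probability at most $\xi$, using $\tilde O(\sqrt r\,\theta^{-3}+\sqrt m\,\theta^{-2})$ quantum queries. The number of other gates obeys the same bound times $O(\log(nm))$.*

*Proof.* Apply Lemma 2 with $N=\lceil288\eta^{-2}\log(4m/\xi)\rceil$, and then Lemma 3. The query bound follows from $N=\tilde O(\theta^{-2})$ and $\beta=\tilde O(\theta^{-1})$. Lemma 3 fails with probability at most $\xi/2$. Appendix A.3 bounds the remaining failure probability by $\xi/2$ and counts the gates. ∎

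**Corollary 1 (The quantum bound of [FDM25]).** *An SOCP as in Section 2.2 can be solved to error $\epsilon$, with probability at least $2/3$, using*
$$\tilde O(\sqrt r\,\gamma^5+\sqrt m\,\gamma^4)$$
*quantum queries. The number of other gates obeys the same bound times $O(\log(nm))$. The same holds for $\theta$-feasibility with $1/\theta$ in place of $\gamma$.*

*Proof.* By Lemma 1 and Theorem 1, $K=\tilde O(\gamma^2)$ oracle calls suffice. Apply Theorem 2 with $\xi=1/(3K)$. ∎

Call a family of real vectors $\mathbf w_i$ *encoded* if a circuit with $O(1)$ queries, controlled on $i$, prepares $|\mathbf w_i\rangle|\bar0\rangle$ plus a term whose second (flag) register is orthogonal to $|\bar0\rangle$. Scalars are vectors of dimension one. Appendix A supplies three standard tools.

- **Closure** (Lemma 4). Encodings are preserved by taking scalar parts, vector parts, inner products, and linear combinations of total weight at most $1$.
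- **Estimation** (Lemma 5). An encoded scalar, or the norm of an encoded vector, can be estimated to error $d$ with $\tilde O(1/d)$ queries, coherently in $i$.
- **Search** (Lemma 6). With $\tilde O(1/\sqrt{p_0})$ runs of a trial, we obtain either nothing or a sample of its outcome conditioned on acceptance. We obtain a sample whenever the acceptance probability is at least $p_0$.

Estimation and search are treated as error-free, which Appendix A.3 justifies.

The families $\mathbf a_{jk}$ and $b_j$ are encoded by assumption. By closure, so are $\mu_k/\beta$ and $\vec u_k/\beta$. Estimating $\mu_k$ and $\rho_k$ to error $d/2$ and using (3.1), we conclude that
$$C_k\text{ and }S_k\text{ can be estimated within a factor }e^{\pm d}\text{ using }\tilde O(\beta/d)\text{ queries.} \tag{4.1}$$

### 4.1 Sampling cones from rough weights

Apply (4.1) with $d=1/3$ and multiply the estimate of $C_k$ by $e^{1/3}$. Since $e^{2/3}<2$, this produces a random number $z\in[C_k,2C_k]$ at cost $\tilde O(\beta)$. Let $q_k$ be its distribution, about which we need to know nothing more. Define a distribution on pairs by
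$$\pi(k,z)=\frac{q_k(z)\,z}{Y},\qquad Y=\sum_{k,z}q_k(z)\,z\in[Z/2,\,Z].$$

**Lemma 2.** *One can draw $N$ independent samples from $\pi$ with $\tilde O((N+\beta)\sqrt r\,\beta)$ queries.*

*Proof.* For a number $W$, consider this trial: choose $k\in[r]$ uniformly, compute $z$, and accept with probability $\min(1,z/W)$. Start with $W=2e^\beta$ and search repeatedly with $p_0=1/(4r)$. Record $(k,z)$ whenever the search returns a pair, and halve $W$ whenever it returns nothing. Stop after $N$ pairs.

Let $M=2\max_kC_k$. Since $|\mu_k|+\rho_k\le\beta$, we have $2e^{-\beta}\le M\le2e^\beta$, so initially $W\ge M$. As long as $W\ge M$, we have $z\le W$. An accepted pair then has distribution exactly $\pi$, whatever $W$ and the earlier outcomes are.

The acceptance probability is $Y/(rW)\ge M/(2rW)$, which is at least $p_0$ when $W\le2M$. So $W$ is halved only when $W>2M$, and $W\ge M$ persists. In particular there are at most $\log_2e^{2\beta}<3\beta$ halvings. We make at most $N+3\beta$ searches, each of cost $\tilde O(\sqrt r\beta)$. ∎

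### 4.2 Searching for a violated constraint

**Lemma 3.** *Given $N\ge288\eta^{-2}\log(4m/\xi)$ independent samples $(k_h,z_h)$ from $\pi$, the violated constraint oracle can be implemented with $\tilde O\big((\sqrt{rN}+\sqrt m)\beta/\eta\big)$ queries and failure probability at most $\xi/2$.*

*Proof.* We approximate $\kappa v_j$, where $\kappa=Z/Y\in[1,2]$, in three steps with error $\eta/4$ each.

*Step 1: reweight the samples.* By (3.3), $|f_{jk}/z|\le3$. The rough estimate cancels in the expectation:
$$\mathbb E_\pi\Big[\frac{f_{jk}}z\Big]=\sum_{k,z}\frac{q_k(z)\,z}{Y}\cdot\frac{f_{jk}}z=\frac1Y\sum_kf_{jk}=\kappa v_j.$$
By Hoeffding's second bound, the averages $\frac1N\sum_hf_{jk_h}/z_h$ are within $\eta/4$ of $\kappa v_j$ for all $j$ at once, except with probability $2me^{-N\eta^2/288}\le\xi/2$. Assume that they are.

*Step 2: compute the coefficients.* For each distinct sampled cone $k$, use (4.1) to obtain classical numbers $\tilde C_k,\tilde S_k$ with relative error at most $\eta/12$. There are at most $\min(r,N)\le\sqrt{rN}$ such cones, so this costs $\tilde O(\sqrt{rN}\beta/\eta)$. Store the $N$-sparse vectors
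$$\sigma_k=\frac1{2N}\sum_{h:\,k_h=k}\frac{\tilde C_k}{z_h},\qquad \tau_k=\frac1{2N}\sum_{h:\,k_h=k}\frac{\tilde S_k}{z_h}.$$
Both have $\ell_1$-norm at most $1$, because $S_{k_h}\le C_{k_h}\le z_h$. By (3.3), substituting $\tilde C_k,\tilde S_k$ for $C_k,S_k$ changes the $j$th average by at most $\eta/4$. It becomes
$$\hat v_j=6\sum_k\sigma_k\,\frac{\alpha_{jk}-2b_j}3\ -\ 2\beta\sum_k\tau_k\Big\langle\vec a_{jk},\frac{\vec u_k}\beta\Big\rangle. \tag{4.2}$$

*Step 3: estimate and search.* By closure, (4.2) shows that $\hat v_j/(6+2\beta)$ is encoded. So $\tilde O(\beta/\eta)$ queries give an estimate $\tilde v_j$ within $\eta/4$ of $\hat v_j$, and hence within $3\eta/4$ of $\kappa v_j$.

Run the search with $p_0=1/m$ on the trial that chooses $j\in[m]$ uniformly and accepts if $\tilde v_j\ge3\eta$. Return the index found, or "satisfied" if there is none. By (3.4), every accepted index has $v_j\ge\eta$. If some $v_j>\theta$, that index is always accepted, so the acceptance probability is at least $p_0$ and an index is found. This step costs $\tilde O(\sqrt m\beta/\eta)$. ∎

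*Remark.* To use the list oracle $O_{\mathcal T}$ of [FDM25], round the entries of $\sigma$ and $\tau$ down to multiples of $\eta/(4N(6+2\beta))$. Each vector is then proportional to the histogram of a list of length $\operatorname{poly}(N,\beta)$. The rounding changes $\hat v_j$ by at most $\eta/4$, so (3.4) still applies.

## 5 Classical implementation of the violated constraint oracle

**Theorem 3.** *Each oracle call of Algorithm 1 can be answered classically, with failure probability at most $\xi$, within either of the following bounds on samples, queries and arithmetic operations:*
$$\text{(a)}\ \ \tilde O(n+m\theta^{-2}),\qquad\qquad\text{(b)}\ \ \tilde O(r\theta^{-6}+m\theta^{-4}).$$

**Corollary 2.** *An SOCP as in Section 2.2 can be solved classically to error $\epsilon$, with probability at least $2/3$, at cost $\tilde O(n\gamma^2+m\gamma^4)$. It can also be solved at cost $\tilde O(r\gamma^8+m\gamma^6)$.*

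*Proof.* Argue as for Corollary 1, with Theorem 3 in place of Theorem 2. ∎

The first bound implies the bound $\tilde O(n\gamma^4+m\gamma^6)$ of [FDM25]. The second is not needed for their theorem. It answers the question in their Section 5 of whether $\tilde O(r+m)$ is achievable for constant $\gamma$.

*Proof of Theorem 3.* Let $\mathbf a=\mathbf a_{jk}$, and let $\mathbf w$ be any vector whose entries we can query. Sample $i$ with probability $a_i^2/\|\mathbf a\|^2$ and return $\|\mathbf a\|^2w_i/a_i$, or return $0$ if $\mathbf a=\mathbf 0$. This estimator has mean $\mathbf a^\top\mathbf w$ and second moment at most $\|\mathbf w\|^2$. By the median-of-means method, an estimator with second moment $V$ gives its mean to error $d$ in $\tilde O(1+V/d^2)$ trials. In both parts we estimate every violation and apply the test (3.4).

(a) Store $A^\top\mathbf y$. Updating it and recomputing all $C_k,S_k$ costs $O(n)$ per iteration. Draw $k$ with probability $2C_k/Z$, and apply the estimator to $\mathbf w=(C_k;-S_k\vec u_k)/(2C_k)$. The mean is $v_j+b_j$, and the second moment is at most $1$. So each $v_j$ can be estimated to error $\eta$ at cost $\tilde O(\eta^{-2})$.

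(b) The choice $\mathbf w=(0;\vec a_{lk})$ estimates $\langle\vec a_{jk},\vec a_{lk}\rangle$. Sampling row indices in proportion to $\mathbf y$ therefore gives unbiased estimators of $\mu_k$, $\langle\vec a_{jk},\vec u_k\rangle$ and $\rho_k^2$. Their second moments are at most $\beta^2$, $\beta^2$ and $\beta^4$, respectively.

For $0\le t\le1$ we have $0\le\frac{d}{ds}\cosh(t\sqrt s)\le\cosh(t\sqrt s)$, so $\log C_k$ and $\log S_k$ are also 1-Lipschitz in $\rho_k^2$. Replace any negative final estimate of $\rho_k^2$ by $0$. At total cost $\tilde O(r\beta^4/\eta^2)$ we obtain $\tilde C_k,\tilde S_k$ for every cone, with relative error $\eta/12$.

Put $Y=\frac32\sum_k\tilde C_k\in[Z/2,Z]$ and $\kappa=Z/Y$. By (3.3),
$$\frac1Y\sum_k\Big(\tilde C_k(\alpha_{jk}-2b_j)-\tilde S_k\langle\vec a_{jk},\vec u_k\rangle\Big)$$
is within $\eta/4$ of $\kappa v_j$. Drawing $k$ in proportion to $\tilde C_k$ gives an unbiased estimator of this quantity with second moment $O(\beta^2)$. Estimating it to error $\eta/2$ costs $\tilde O(\beta^2/\eta^2)$ for each $j$. ∎

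## Appendix A. Quantum toolset

### A.1 Encodings

**Lemma 4 (Closure).** *If $\mathbf w_i$ and $\mathbf w'_i$ are encoded, then so are:*

1. *the scalar part and the vector part of $\mathbf w_i$;*
2. *the inner product $\langle\mathbf w'_i,\mathbf w_i\rangle$;*
3. *$s\mathbf w_i+s'\mathbf w'_i$, for known reals with $|s|+|s'|\le1$;*
4. *$\sum_l\sigma_l\mathbf w_{(i',l)}$, when the index is a pair $(i',l)$ and $\sigma\ge0$ is stored with $\|\sigma\|_1\le1$.*

*Proof.* For the scalar part, regard the data register as part of the flag. For the vector part, flip a new flag qubit when the data register is zero.

For item 2, let the two circuits $U,U'$ share a data register but use separate flags. Then $\langle\bar0|U'^\dagger U|\bar0\rangle=\langle\mathbf w'_i,\mathbf w_i\rangle$.

Rotating a new flag qubit multiplies an encoding by any known number in $[-1,1]$, so items 3 and 4 reduce to convex combinations. For these, prepare the square roots of the weights in a new register, apply the encodings controlled on it, undo the preparation, and add that register to the flag. This is the linear combination of unitaries of [CW12]. ∎

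### A.2 Amplitude estimation and amplification

**Lemma 5 (Estimation).** *For an encoded family, a unitary circuit controlled on $i$ estimates $\|\mathbf w_i\|$ to error $d\le1$, except with probability $\delta$, using $O(d^{-1}\log(1/\delta))$ queries. For scalars, the same holds for $w_i$ itself.*

*Proof.* The flag is zero with probability $p=\|\mathbf w_i\|^2$. By [BHMT02, Theorem 12], $O(M)$ uses of the encoding and its inverse give $\tilde p\in[0,1]$ such that, with probability at least $8/\pi^2$,
$$|\tilde p-p|\le2\pi\sqrt{p(1-p)}/M+\pi^2/M^2.$$
This implies $|\sqrt{\tilde p}-\sqrt p|\le3\pi/M$. Take $M=\Theta(1/d)$, and compute the median of $O(\log(1/\delta))$ runs without measuring. For a scalar, apply this to $(1+w_i)/2$. ∎

**Lemma 6 (Search).** *Suppose that measuring the output of a unitary circuit gives an accepted outcome with probability $p$. Given $p_0$, a procedure using the circuit and its inverse $O(p_0^{-1/2}\log(1/\delta))$ times returns either nothing or an accepted outcome. A returned outcome has the original distribution conditioned on acceptance. If $p\ge p_0$, the procedure returns nothing with probability at most $\delta$.*

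*Proof.* By [BHMT02, Theorem 3], the algorithm QSearch finds an accepted outcome after an expected $O(p^{-1/2})$ uses, without knowing $p$. Cut it off after $O(p_0^{-1/2})$ uses, and repeat up to $O(\log(1/\delta))$ times. Markov's inequality gives the failure bound. Grover iterations only rescale the accepted component of the state [BHMT02, Eq. (8)], so the conditional distribution is unchanged. ∎

### A.3 Errors and gate counts

For each $i$, the state produced in Lemma 5 is within $\sqrt{2\delta}$ of a unit vector supported on correct estimates. Follow the circuit by the plane rotation that takes the first vector to the second. The result is a unitary, still controlled on $i$, that never errs and is within $\sqrt{2\delta}$ of the real circuit in operator norm. It is used only in the analysis. Substituting it in $Q$ places changes any output probability by at most $Q\sqrt{2\delta}$. Similarly, the procedure of Lemma 6 is within $\delta$, in total variation, of one that always returns a sample when $p\ge p_0$.

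We stop the algorithm of Theorem 2 if it exceeds its stated cost, so the number of subroutine uses is polynomial in $r,m,1/\theta,1/\xi$. Take $\delta$, and the precision of all arithmetic and rotations, to be a sufficiently small inverse polynomial in these parameters. The output distribution is then within $\xi/2$ of that of the error-free algorithm analysed in Section 4, at only polylogarithmic overhead.

Every encoding we use arises from a constant number of applications of Lemma 4, so it has $O(\log(nm))$ qubits and additional gates. The remaining gates implement reflections, uniform superpositions, Fourier transforms, medians, and arithmetic on numbers of polylogarithmic length. They amount to $O(\log(nm))\cdot\tilde O(1)$ gates per query, as claimed in Theorem 2.
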